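\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Hmid}{\cH_{\mathrm{mid}}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}

\title{Unconditionally Benign Tree Tensor Networks\\ Are as Large as Truth Tables}
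\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tree tensor networks (TTNs) contain hard-to-learn targets such as parity at polynomial size. Furman, W\"aldchen, Bei and Hodgkinson recently proved that, for a realizable target, their local minima are nevertheless global, provided they are \emph{minimum-norm}. We ask whether extra width or a better tree can replace this condition, and answer the question exactly. For every tree, every choice of dimensions and every bound on the target ranks, we give a necessary and sufficient numerical criterion for the absence of spurious local minima. If all bonds have dimension $r$, all leaves have external dimension $d$, and targets have $N$ entries and ranks at most $k$, then spurious minima disappear precisely when $r>(\min\{k,d\}-1)N/d^2$, whatever the shape of the tree. For the one-hot $n$-bit parity target on the binary tree, they exist precisely when $r<2^{n-3}$. Other trees and unequal bond dimensions do not avoid this cost: with a bounded number of inputs per leaf, a TTN with no spurious local minimum for this target has $\Omega(2^n)$ parameters, and this order is attained.
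\end{abstract}

\section{Introduction}

There are two familiar ways to remove bad local minima from a factorized model. One is to keep the factors balanced, and the other is to make the model wider than the target requires. Deep linear networks need neither for the square loss \cite{baldi,kawaguchi}, but they cannot represent any target that is hard to learn.

Furman et al.\ \cite{fwbh} proposed \textbf{\emph{tree tensor networks}} (TTNs) as a surrogate without this defect. A TTN of linear size represents any parity, and parities are hard for statistical query algorithms \cite{kearns}. Even so, their main theorem shows that for a realizable target, a local minimum is global whenever it has the least norm among the parameters representing the same tensor. This is a result of the first kind, since minimum norm is equivalent to a balancedness equation at each bond. It concerns a null set of parameters, which an independent Gaussian initialization misses almost surely.

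They show that the condition cannot simply be deleted, using a $3\times3\times3$ Tucker example whose bond dimensions equal the ranks of its target. That example leaves the second route open. A few spare dimensions per bond, or a well-chosen tree, might give a TTN of polynomial size with no spurious local minima at all.

In this paper we determine exactly which architectures have this property. There is a single obstruction, which we call a \emph{jam}: two parts of the network must both change to make progress, and the tensors between them turn any change in either part into an immediate error. Whether a jam fits inside an architecture is a matter of counting dimensions along a path. The count is unfavorable as soon as targets of rank two are allowed (Table~\ref{tab:main}).

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Architecture & Targets & Spurious local minima exist\\
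\midrule
Deep linear network & realizable & never\\
Any TTN & rank one & never\\
Tucker or tensor train, $n$ modes of size $d$ & ranks at most $k\le r$ & iff $r\le(\min\{k,d\}-1)\,d^{\,n-2}$\\
Binary tree of \cite{fwbh}, $r\ge 2$ & one-hot $n$-bit parity & iff $r<2^{n-3}$\\
\bottomrule
\end{tabular}
\caption{Some cases of the results, with no condition on the norm. In the last two rows every bond has dimension $r$. The first row is classical.}
\label{tab:main}
\end{table}

\medskip\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{We classify the benign architectures.} For arbitrary trees, dimensions and target rank bounds, spurious local minima exist if and only if some path admits a jam (Theorem~\ref{thm:class}). The criterion has a closed form (Proposition~\ref{prop:closed}).
\item \textbf{We find the exact overparameterization threshold.} With equal bond dimensions it does not depend on the shape of the tree (Theorem~\ref{thm:uniform}). We also find it for the parity target on the binary tree of \cite{fwbh} (Theorem~\ref{thm:binary}).
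\item \textbf{We prove an exponential lower bound over all architectures.} With a bounded number of inputs per leaf, a TTN that is benign for this one target has a node with $\Omega(2^n)$ entries (Theorem~\ref{thm:size}). A tensor train with $O(2^n)$ parameters matches the bound (Proposition~\ref{prop:tight}).
\end{itemize}

\begin{tcolorbox}
The minimum-norm condition can be traded for width, but the price is a network with as many parameters, up to a constant factor, as the target has entries.
\end{tcolorbox}

\section{Related Work}

\paragraph{Tensor network landscapes.}
The closest work is \cite{fwbh}, discussed above. Frandsen and Ge \cite{fg} had earlier proved that third-order Tucker decomposition of a realizable target has no spurious local minima once a balancing regularizer is added.\footnote{The arXiv version of \cite{fg} also suggests a rank-one counterexample for the unregularized loss, with zero core and unit factors orthogonal to those of the target. That point is not a local minimum. Moving each factor by $\epsilon$ towards the target and setting the core to $\epsilon^3$ changes the squared error by $-2\epsilon^6+\epsilon^6(1+\epsilon^2)^3<0$. Their theorem is unaffected.} Zhang et al.\ \cite{zhang} study the distribution of local minima of canonical matrix product states, and give conditions under which these have low energy. None of these works determines when the unregularized loss is benign on the whole parameter space.

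\paragraph{Overparameterization.}
Chen, Li and Lu \cite{cll} construct a spurious local minimum for a tensor ring whose bond dimension is exponentially larger than that of the target. Their construction uses the cycle. Wang et al.\ \cite{wang} give a bad local minimum for overparameterized symmetric CP decomposition. Our examples certify local minimality in the same way as \cite{cll} and \cite[Appendix~G]{fwbh}, by showing that the error created by a perturbation outweighs its gain. What is new is that such examples exist on trees at exponential width, and that we identify exactly where they stop. The block structure of our construction is borrowed from the Kalman decomposition of a linear system \cite{kalman}.

\paragraph{Moving within a fiber.}
Laurent and von Brecht \cite{lvb} prove that deep linear networks without a bottleneck have no spurious local minima for any differentiable convex loss. They perturb a local minimum without changing the represented matrix, and use criticality at the perturbed points. Lemma~\ref{lem:propagate} extends their idea from chains to trees. A related approach, through local openness of the parameterization, is developed in \cite{nr,lkb}.

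\section{Tree Tensor Networks}

We use the undirected definition from \cite{fwbh}, with the external modes at each node merged into one.

\begin{definition}[Tree tensor network]
An \emph{architecture} is a finite tree with a dimension $r_e\ge1$ for each edge (or \emph{bond}) $e$ and an external dimension $n_v\ge1$ for each node $v$. A parameter $\theta$ assigns a tensor $W_v\in\R^{n_v}\otimes\bigotimes_{e\ni v}\R^{r_e}$ to each node. Contracting all bonds gives $T(\theta)\in\bigotimes_v\R^{n_v}$, a tensor with $N=\prod_v n_v$ entries.
\end{definition}

The loss for a target $T^*$ is $\Loss(\theta)=\frac12\|T(\theta)-T^*\|_F^2$, a constant multiple of the population loss in \cite{fwbh}. A local minimum, which need not be strict, is \emph{spurious} if it is not global. The \emph{fiber} of $\theta$ is the set of parameters that represent $T(\theta)$.

\paragraph{Cut factors.}
An \emph{arrow} $u\to v$ is an oriented bond. Its \emph{branch} is the component containing $u$ after the bond is deleted. We write $\cH_{u\to v}$ for the tensor product of the external spaces in the branch, and $m_{u\to v}$ for its dimension. Contracting the branch gives the \emph{cut factor} $F_{u\to v}:\R^{r_{uv}}\to\cH_{u\to v}$, with image $U_{u\to v}$. For $e=uv$, the matricization $T^{(e)}$ across $e$ and the cut factors satisfy
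\begin{equation}\label{eq:cut}
T(\theta)^{(e)}=F_{u\to v}F_{v\to u}^{\top},\qquad
F_{u\to v}=\Bigl(I_{n_u}\otimes\bigotimes_{w}F_{w\to u}\Bigr)\mat_e(W_u),
\end{equation}
where $w$ ranges over the neighbors of $u$ other than $v$. We say that these arrows $w\to u$ \emph{feed} $u\to v$. Define the \emph{capacity} of an arrow recursively by
\[
c_{u\to v}=\min\Bigl\{r_{uv},\ n_u\prod_w c_{w\to u}\Bigr\}.
\]
By induction, $\rank F_{u\to v}\le c_{u\to v}\le m_{u\to v}$.

\paragraph{Target ranks.}
Write $\rk_e X=\rank X^{(e)}$. A target is \emph{realizable}, meaning that it equals some $T(\theta)$, if and only if $\rk_eT^*\le r_e$ for all $e$ \cite[Proposition~B.1]{fwbh}. A tensor lies in the tensor product of its column spaces on disjoint branches. Hence, for each endpoint $v$ of $e$,
\begin{equation}\label{eq:rk}
\rk_eX\le n_v\prod_{f\ni v,\ f\ne e}\rk_fX .
\end{equation}
Fix integers $1\le k_e\le r_e$. An architecture is \emph{$k$-benign} if no target with $\rk_eT^*\le k_e$ for all $e$ has a spurious local minimum. Taking $k_e=r_e$ covers all realizable targets. We always assume that
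\begin{equation}\label{eq:adm}
k_e\le n_v\prod_{f\ni v,\ f\neq e}k_f\qquad\text{for every bond $e$ and endpoint $v$.}
\end{equation}
This loses nothing: by \eqref{eq:rk}, an offending $k_e$ can be lowered to the right-hand side without changing the class of targets. By induction, \eqref{eq:adm} gives $k_{uv}\le c_{u\to v}$.

\paragraph{Paths.}
A \emph{path} always means distinct consecutive nodes $v_0,\dots,v_{\ell+1}$ with $\ell\ge1$. Its ends need not be leaves. For $0\le i\le\ell$, put $e_i=v_iv_{i+1}$, $r_i=r_{e_i}$ and $k_i=k_{e_i}$. For $1\le i\le\ell$, a \emph{side arrow} at $v_i$ is an arrow $w\to v_i$ with $w$ off the path. Taking products over the side arrows at $v_i$, define
\[
K_i=n_{v_i}\prod_w k_{wv_i},\qquad D_i=n_{v_i}\prod_w c_{w\to v_i},\qquad h_i=n_{v_i}\prod_w m_{w\to v_i}.
\]
Then $K_i\le D_i\le h_i$. The space of tensors factors as $\cH_L\otimes\Hmid\otimes\cH_R$, where $\cH_L=\cH_{v_0\to v_1}$, $\cH_R=\cH_{v_{\ell+1}\to v_\ell}$ and $\Hmid=\cH_1\otimes\dots\otimes\cH_\ell$. Here $\cH_i$, of dimension $h_i$, is the external space of $v_i$ and its side branches. We call $F_{v_1\to v_0}$ and $F_{v_\ell\to v_{\ell+1}}$ the \emph{outward factors} of the path.

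\section{When the Loss Landscape is Benign}

The obstruction is already visible with three nodes and all dimensions equal to two.

\begin{example}
Let $T_{ijl}=(AG_jB^\top)_{il}$ for $i,j,l\in\{0,1\}$, and take
\[
A=B=G_0=\diag(1,0),\qquad G_1=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The only nonzero entry is $T_{000}=1$. Let the target have the additional entry $T^*_{111}=\lambda\in(0,1)$. To learn it, the network must switch on the second row $x$ of $A$ and the second row $y$ of $B$. Both outward factors are injective, so to leading order this costs $\frac12\|x\|^2+\frac12\|y\|^2$, while it gains at most $\lambda\|x\|\|y\|$. The point is a spurious local minimum (Lemma~\ref{lem:trap}).
\end{example}

In general we look for a path with two injective outward factors, along which the model has lower rank than the target. In the next definition, $s_i$ stands for the rank of the model across $e_i$, and $a_i,b_i$ for the ranks of the cut factors on the left and right of $e_i$.

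\begin{definition}[Jam]
A \emph{jam} on a path is a family of positive integers $(s_i,a_i,b_i)_{i=0}^\ell$ such that, wherever the indices are defined,
\begin{enumerate}[label=(J\arabic*),nosep]
\item $b_0=r_0$ and $a_\ell=r_\ell$;
\item $s_i\le\min\{a_i,b_i\}$ and $a_i+b_i\le r_i+s_i$;
\item $a_i\le D_ia_{i-1}$ and $b_{i-1}\le D_ib_i$;
\item $s_i<k_i$, $s_i\le K_is_{i-1}$ and $s_{i-1}\le K_is_i$.
\end{enumerate}
\end{definition}

Conditions (J1) and (J2) force $a_0=s_0$ and $b_\ell=s_\ell$.

\begin{theorem}\label{thm:class}
An architecture is $k$-benign if and only if no path admits a jam.
\end{theorem}

The two directions are proved in Appendices~\ref{app:nec} and~\ref{app:suf}. The criterion can be checked directly from the dimensions. For a path, set
\begin{equation}\label{eq:abs}
\alpha_i=\Bigl\lceil\frac{r_\ell}{D_{i+1}\cdots D_\ell}\Bigr\rceil,\qquad
\beta_i=\Bigl\lceil\frac{r_0}{D_1\cdots D_i}\Bigr\rceil,\qquad
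\sigma_i=\min_{0\le j\le\ell}\ (k_j-1)\!\!\prod_{\min(i,j)<t\le\max(i,j)}\!\!K_t .
\end{equation}

\begin{proposition}\label{prop:closed}
A path admits a jam if and only if $\alpha_i+\beta_i-\min\{\alpha_i,\beta_i,\sigma_i\}\le r_i$ for all $0\le i\le\ell$.
\end{proposition}

See Appendix~\ref{app:count} for the proof. Two classes have no jams. In a deep linear network every $D_i$ and $K_i$ is $1$, so a jam would give $r_\ell=a_\ell\le a_0=s_0=s_\ell<r_\ell$. For targets of rank one, (J4) cannot hold in any architecture. Outside these classes, the landscape need not even improve with width.

\begin{example}[Widening can hurt]
Take a four-node tensor train with $n_v=2$ and $k_e=2$. With bond dimensions $(3,2,3)$ it is $k$-benign. Indeed, a jam on a two-bond path needs both bonds to have dimension at most $2$, and the three-bond path has $\alpha_1+\beta_1-1=3>r_1$. With dimensions $(3,3,3)$ the three-bond path admits a jam. With dimensions $(5,5,5)$ the network is $k$-benign again, by Theorem~\ref{thm:uniform} below.
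\end{example}

Spurious local minima do affect training. Every local minimum of a real-analytic function is a Lyapunov-stable equilibrium of its gradient flow \cite{ak}. Each one therefore has an open neighborhood of initializations from which the loss never falls below its value. We make no claim about the measure of this set.

\section{How Large Must a Benign TTN Be?}

\subsection{Equal Bond Dimensions}

When all bonds have the same dimension, the tree drops out of the criterion.

\begin{theorem}\label{thm:uniform}
Take any tree with at least two nodes, in which every leaf has external dimension $d\ge2$ and every bond has dimension $r$. Let $1\le k\le r$. Some target with all edge ranks at most $k$ has a spurious local minimum if and only if
\[
r\le\bigl(\min\{k,d\}-1\bigr)\,\frac{N}{d^2}.
\]
Moreover, if $r>(d-1)N/d^2$, then for every differentiable convex function $\Phi$, every local minimum of $\Phi\circ T$ is global.
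\end{theorem}

The proof is in Appendix~\ref{app:count}. For a tensor train with $n$ binary modes, bond dimension $2^{\lfloor n/2\rfloor}$ already represents every tensor, yet a target of rank two can have spurious minima up to $r=2^{n-2}$. The last assertion shows that, at this scale, the square loss is as bad as any differentiable convex loss. For a deep linear network, where $N=d^2$, it reduces to the condition $r\ge d$ of \cite{lvb}.

\subsection{The Parity Target}

Following \cite[Section~5.2]{fwbh}, the \emph{parity target} is the one-hot tensor
\[
T^*_{x_1,\dots,x_n,y}=\mathbf 1[\,y=x_1\oplus\dots\oplus x_n\,],
\]
which has $n+1$ binary modes. Their architecture, for $n\ge4$ a power of two, is the balanced binary tree with two input modes at each of its $n/2$ leaves and the output mode at the root.

\begin{theorem}\label{thm:binary}
On this binary tree, with all bond dimensions equal to $r\ge2$, the parity target has a spurious local minimum if and only if $r<2^{n-3}$.
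\end{theorem}

The minima we construct represent the constant tensor $\frac12$. This is the tensor at which \cite{fwbh} exhibit a saddle of high order, so the same half-learned function is a saddle in one parameterization and a local minimum in another.

Since widening can hurt, one might hope that some careful placement of wide and narrow bonds does much better than equal widths. Our main lower bound rules this out.

\begin{theorem}\label{thm:size}
Distribute the $n+1$ modes of the parity target over the nodes of any tree, so that every leaf has external dimension between $2$ and $d$. Choose any bond dimensions $r_e\ge2$. If the parity target has no spurious local minimum, then some node tensor has more than $2^{n-1}/d^2$ entries.
\end{theorem}

\begin{proposition}\label{prop:tight}
There is a tensor train with one binary mode at each of its $n+1$ nodes, bond dimensions at least $2$, and $O(2^n)$ parameters, in which no target of edge ranks at most $2$ has a spurious local minimum.
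\end{proposition}

All three statements are proved in Appendix~\ref{app:parity}. The encoding matters here. The $\pm1$-valued parities have rank one, so they are benign in every architecture. The one-hot encoding adds a constant component, and it is after learning this component that the network can jam. Any architecture in Theorem~\ref{thm:size} that is benign for all of its realizable targets must handle this encoding too, and so obeys the bound.

\section{Conclusion}

We have classified the TTN architectures whose loss has no spurious local minima for a given bound on target ranks. For Boolean inputs, with boundedly many per leaf and bond dimensions at least two, the theorem of \cite{fwbh} cannot be made unconditional at any size $o(2^n)$. Balancedness thus achieves at linear size what width achieves only at the size of the truth table. Two questions remain. One is to decide benignity for an arbitrary single target, which we have done only for rank-one targets and for parity on the binary tree. The other is to measure how the set of trapped initializations changes as the width approaches the threshold.

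\newpage
\appendix
\part*{Appendix}

\paragraph{The classification.}
\begin{itemize}[nosep]
\item \textbf{Appendix~\ref{app:nec}} extracts a jam from any spurious local minimum.
\item \textbf{Appendix~\ref{app:suf}} builds a target and a spurious local minimum from any jam.
\end{itemize}
\paragraph{Thresholds and lower bounds.}
\begin{itemize}[nosep]
\item \textbf{Appendix~\ref{app:count}} proves Proposition~\ref{prop:closed} and Theorem~\ref{thm:uniform}.
\item \textbf{Appendix~\ref{app:parity}} proves Theorems~\ref{thm:binary} and~\ref{thm:size} and Proposition~\ref{prop:tight}.
\end{itemize}

\section{Every Spurious Local Minimum Yields a Jam}\label{app:nec}

A kernel in a cut factor lets the opposite side of the bond move without changing the represented tensor. We show that such moves extend the criticality condition from one node to a whole subtree, unless two injective cut factors point away from each other.

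\subsection{Propagating Criticality}

Let $\Phi$ be a differentiable function of the represented tensor. A local minimum $\theta$ of $\Phi\circ T$ is \emph{settled} if the rank of every cut factor is constant near $\theta$ within its fiber.

Every local minimum $\theta$ has a settled local minimum in its fiber. To see this, take an open neighborhood of $\theta$ on which it is a minimizer. All points of the fiber in this neighborhood are local minima. Choose one that maximizes the sum of the ranks of the cut factors. It is settled because each rank is lower semicontinuous.

For a subtree $C$, define
\[
\cV_C(\theta)=\bigotimes_{v\in C}\R^{n_v}\otimes\bigotimes_{w\to v:\ v\in C,\ w\notin C}U_{w\to v}(\theta).
\]
This space contains $T(\theta)$. For a single node $v$, it is the image of the linear map $W_v\mapsto T$. An arrow \emph{points away from} a node if that node lies in its branch.

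\begin{lemma}\label{lem:propagate}
Let $\theta$ be a settled local minimum of $\Phi\circ T$, and put $R=\nabla\Phi(T(\theta))$. Let $C$ be a subtree and $\rho\in C$. Suppose that for every arrow $v\to u$ of $C$ pointing away from $\rho$, either $F_{v\to u}$ is not injective or $F_{u\to v}$ is surjective. Then $R\perp\cV_C(\theta)$.
\end{lemma}

\begin{proof}
Let $\Omega$ be an open neighborhood of $\theta$ in its fiber that consists of local minima and on which all ranks are constant. The hypothesis holds throughout $\Omega$, and $R$ is the same at all its points. We prove $R\perp\cV_C(\theta')$ for all $\theta'\in\Omega$ by induction on $|C|$. For $C=\{\rho\}$ this is criticality with respect to $W_\rho$.

Otherwise, let $u\ne\rho$ be a leaf of $C$, with neighbor $v\in C$, and put $C'=C\setminus\{u\}$. At $\theta'$ we have
\[
\cV_{C'}=U_{u\to v}\otimes\mathcal Y,\qquad \cV_C=\mathcal X\otimes\mathcal Y,\qquad
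\mathcal X=\R^{n_u}\otimes\bigotimes_{w\ne v}U_{w\to u},
\]
where the space $\mathcal Y$ does not depend on $W_u$. If $F_{u\to v}$ is surjective, then $\cV_C\subseteq\cV_{C'}$ and we are done.

If not, choose a unit vector $\eta\in\ker F_{v\to u}$ and any $x\in\mathcal X$. Write $x=(I\otimes\bigotimes_wF_{w\to u})\xi$, and add $t\xi\eta^\top$ to $\mat_{uv}(W_u)$. By \eqref{eq:cut}, this adds $tx\eta^\top$ to $F_{u\to v}$ and leaves $T$ unchanged. For small $t$ the new point lies in $\Omega$, so the inductive hypothesis gives
\[
R\perp(F_{u\to v}\eta+tx)\otimes\mathcal Y .
\]
Subtracting the case $t=0$ gives $R\perp x\otimes\mathcal Y$, as required.
\end{proof}

\begin{lemma}\label{lem:helly}
Mark any set of arrows in a tree. At least one of the following holds:
\begin{enumerate}[label=(\roman*),nosep]
\item there is a node from which no marked arrow points away;
\item both orientations of some bond are marked;
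\item on some path, both $v_1\to v_0$ and $v_\ell\to v_{\ell+1}$ are marked.
\end{enumerate}
\end{lemma}

\begin{proof}
Associate to each marked arrow the complement of its branch, which is a subtree. If two of these are disjoint, we are in case (ii) or (iii). Otherwise they have a common node, by the Helly property of subtrees, and (i) holds.
\end{proof}

\subsection{Lagging Bonds}

We return to the square loss, with $T=T(\theta)$ and $R=T-T^*$. A bond $e$ \emph{lags} if $\rk_eT<\rk_eT^*$.

\begin{lemma}\label{lem:lag}
Let $\theta$ be a critical point of $\Loss$.
\begin{enumerate}[label=(\roman*),nosep]
\item For every bond, $\rk_eT\le\rk_eT^*$.
\item If no bond lags, then $T=T^*$.
\item If $C$ is a connected component of the subgraph induced by the lagging bonds, then $R\not\perp\cV_C(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P_{u\to v}$ be the orthogonal projector onto $U_{u\to v}$, acting on the modes of the branch. Let $U^*_{u\to v}\subseteq\cH_{u\to v}$ be the column space of the target across $uv$. Since $T\in\cV_C$,
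\begin{equation}\label{eq:proj}
R\perp\cV_C\quad\Longleftrightarrow\quad T=\Bigl(\prod_{w\to v\text{ entering }C}P_{w\to v}\Bigr)T^* .
\end{equation}
By criticality, both sides hold whenever $C$ is a single node. Taking $C=\{v\}$ and $e=uv$ gives $T^{(e)}=P_{u\to v}T^{*(e)}P'$ for some matrix $P'$. This proves (i).

For (ii), we show $U^*_{u\to v}\subseteq U_{u\to v}$ by induction on the size of the branch. By the inductive hypothesis, the projectors of the arrows feeding $u\to v$ fix $T^*$. So \eqref{eq:proj} for $C=\{u\}$ reads $T=P_{v\to u}T^*$. The column space of $T$ in $\cH_{u\to v}$ is therefore contained in $U^*_{u\to v}$, and equals it because the bond does not lag. That column space also lies in $U_{u\to v}$, which completes the induction. All the projectors now fix $T^*$, so \eqref{eq:proj} gives $T=T^*$.

For (iii), an arrow $w\to v$ entering $C$ lies on a bond $e$ that does not lag. The identity $T^{(e)}=P_{w\to v}T^{*(e)}P'$ then shows that $P_{w\to v}$ is injective on $U^*_{w\to v}$. Choose a linear map $Q_{w\to v}$ on $\cH_{w\to v}$ with $Q_{w\to v}P_{w\to v}T^*=T^*$. If $R\perp\cV_C$, then \eqref{eq:proj} gives $T^*=(\prod Q_{w\to v})T$, because the branches are disjoint. For a bond $f$ of $C$, each $Q_{w\to v}$ acts on only one side of $f$. Hence $\rk_fT^*\le\rk_fT$, although $f$ lags.
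\end{proof}

The following proposition proves the ``if'' direction of Theorem~\ref{thm:class}.

\begin{proposition}\label{prop:nec}
Let $\theta$ be a settled spurious local minimum for a target with $\rk_eT^*\le k_e$ for all $e$. On some path, the numbers
\[
s_i=\rk_{e_i}T(\theta),\qquad a_i=\rank F_{v_i\to v_{i+1}},\qquad b_i=\rank F_{v_{i+1}\to v_i}
\]
form a jam.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:lag}(ii), some bond lags. Let $C$ be its component of lagging bonds. Mark the arrows of $C$ whose cut factors are injective, and apply Lemma~\ref{lem:helly} to $C$. In case (i), Lemma~\ref{lem:propagate} gives $R\perp\cV_C$, contrary to Lemma~\ref{lem:lag}(iii). In case (ii), \eqref{eq:cut} gives $\rk_eT=r_e$ on a lagging bond, which is impossible. So $C$ contains a path with injective outward factors. This is (J1).

Condition (J2) follows from the first identity in \eqref{eq:cut} and Sylvester's rank inequality. Condition (J3) follows from the second identity, since the cut factor of a side arrow has rank at most its capacity. The bonds of the path lag, so $s_i<k_i$. The rest of (J4) is \eqref{eq:rk} applied to $T$, together with Lemma~\ref{lem:lag}(i).

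Finally, $1\le b_0\le D_1\cdots D_\ell\,b_\ell$ and $b_\ell=s_\ell$. Thus $T\ne0$, and all the numbers are positive.
\end{proof}

\section{Every Jam Yields a Spurious Local Minimum}\label{app:suf}

Fix a path, and write $A=F_{v_0\to v_1}$ and $B=F_{v_{\ell+1}\to v_\ell}$. Contracting all nodes outside these two branches gives an $r_0\times r_\ell$ matrix $X$ with entries in $\Hmid$. In terms of the columns of $A$ and $B$,
\[
T(\theta)=\sum_{i,j}A_{:i}\otimes X_{ij}\otimes B_{:j}.
\]

\subsection{A Certificate of Local Minimality}

\begin{lemma}\label{lem:trap}
Suppose that the outward factors at $\theta$ are injective, with least singular values $\mu$ and $\nu$. Let $p\in\cH_L$ and $q\in\cH_R$ be unit vectors with $A^\top p=0$ and $B^\top q=0$. Let $z\in\Hmid$ be such that the real matrix $(\langle z,X_{ij}\rangle)_{ij}$ has operator norm $\tau<\mu\nu$. Then $\theta$ is a local minimum for the target $T^*=T(\theta)+p\otimes z\otimes q$.
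\end{lemma}

\begin{proof}
Use primes for quantities at a nearby point $\theta'$. Put $x=A'^\top p$, $y=B'^\top q$ and $\Delta=T(\theta')-T(\theta)$. Since $T(\theta)\in p^\perp\otimes\Hmid\otimes q^\perp$,
\[
\Loss(\theta')-\Loss(\theta)=\tfrac12\|\Delta\|_F^2-\sum_{i,j}x_i\langle z,X'_{ij}\rangle y_j
\ \ge\ \tfrac12\|\Delta\|_F^2-\tau'\|x\|\|y\| .
\]
The component of $\Delta$ in $p\otimes\Hmid\otimes q^\perp$ is
\[
p\otimes\bigl(I\otimes(I-qq^\top)\bigr)F'_{v_1\to v_0}\,x .
\]
At $\theta'=\theta$, the matrix applied to $x$ is $F_{v_1\to v_0}$ itself, because $\im B\subseteq q^\perp$. So this component has norm at least $\mu'\|x\|$, where $\mu'\to\mu$ as $\theta'\to\theta$. Likewise, the component in $p^\perp\otimes\Hmid\otimes q$ has norm at least $\nu'\|y\|$, where $\nu'\to\nu$. These components are orthogonal, so $\frac12\|\Delta\|_F^2\ge\mu'\nu'\|x\|\|y\|$. For $\theta'$ close to $\theta$ we have $\mu'\nu'>\tau'$, and the claim follows.
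\end{proof}

\subsection{Making the Outward Factors Injective}

Fix an orthonormal basis of each $\R^{n_v}$, and call a tensor product of basis vectors a \emph{word}. Every bond other than $e_1,\dots,e_{\ell-1}$ has an orientation towards $\{v_1,\dots,v_\ell\}$, which we call \emph{inward}.

A \emph{word system} assigns to each inward arrow $u\to v$ a set $S_{u\to v}$ of $c_{u\to v}$ words, chosen from
\[
\widehat S_{u\to v}=\{\text{basis of }\R^{n_u}\}\otimes\bigotimes_{w\to u\text{ feeding }u\to v}S_{w\to u}.
\]
The definition of capacity makes such choices possible, starting from the leaves. Let $\Sigma_i$ be the product of the basis of $\R^{n_{v_i}}$ with the sets $S_{w\to v_i}$ of the side arrows. It consists of $D_i$ words in $\cH_i$.

We multiply matrices with vector entries in the usual way, using $\otimes$ for the product of entries. A matrix with entries in $E$ has \emph{independent columns} if the map $\R^{\rm columns}\to\R^{\rm rows}\otimes E$ that it defines is injective, and similarly for rows. Both properties are preserved by products, since a composition of injective maps is injective.

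\begin{lemma}\label{lem:pad}
Fix a word system and subspaces $E_i\subseteq\Span\Sigma_i$. Suppose we are given:
\begin{itemize}[nosep]
\item positive integers $(s_i,a_i,b_i)$ satisfying (J1) and (J2), and satisfying (J3) with $\dim E_i$ in place of $D_i$;
\item $s_{i-1}\times s_i$ matrices $G_i$ with entries in $E_i$, with independent rows and independent columns;
\item distinct words $p_1,\dots,p_{s_0}\in S_{v_0\to v_1}$ and distinct words $q_1,\dots,q_{s_\ell}\in S_{v_{\ell+1}\to v_\ell}$.
\end{itemize}
Then there is a parameter $\theta$ with injective outward factors such that
\[
T(\theta)=\sum_{i,j}p_i\otimes(G_1\cdots G_\ell)_{ij}\otimes q_j .
\]
Moreover, $\im A=\Span\{p_i\}$, $\im B=\Span\{q_j\}$, and all entries of $X$ lie in $E_1\otimes\dots\otimes E_\ell$.
\end{lemma}

\begin{proof}
Working inward and using \eqref{eq:cut}, choose the tensors outside $\{v_1,\dots,v_\ell\}$ so that the columns of each inward cut factor are the words of $S_{u\to v}$, followed by zeros. For $A$ and $B$, keep only the columns $p_1,\dots,p_{s_0}$ and $q_1,\dots,q_{s_\ell}$, placed first, and set the others to zero. By choosing $W_{v_i}$, we can now make the contraction of $v_i$ with its side branches equal any $r_{i-1}\times r_i$ matrix $X_i$ with entries in $E_i$. Then $X=X_1\cdots X_\ell$.

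By (J2), the coordinates of $e_i$ contain disjoint sets $\mathsf B_i,\mathsf S_i,\mathsf A_i$ of sizes $b_i-s_i$, $s_i$ and $a_i-s_i$. Let $\mathsf S_i$ be the first $s_i$ coordinates. On these sets, in the order $\mathsf B,\mathsf S,\mathsf A$, put
\[
X_i=\begin{pmatrix}Z_i'&Z_i&0\\0&G_i&Y_i\\0&0&Y_i'\end{pmatrix},
\]
and let all other entries be zero.

The lower right $2\times2$ block submatrix has $a_i$ columns, in a space of dimension $a_{i-1}\dim E_i\ge a_i$. Its first $s_i$ columns are independent, and the others are free. We may therefore choose $Y_i,Y_i'$ so that it has independent columns. In the same way, using $b_{i-1}\le b_i\dim E_i$, choose $Z_i,Z_i'$ so that the upper left $2\times2$ block submatrix has independent rows.

The $X_i$ are block upper triangular, so each of these two submatrices, and also the middle block, multiplies separately. The middle block of $X$ is $G_1\cdots G_\ell$, which gives the formula for $T(\theta)$. By (J1) and (J2), $\mathsf A_0$ is empty and $\mathsf S_\ell\cup\mathsf A_\ell$ contains every coordinate of $e_\ell$. Hence the submatrix of $X$ formed by the rows in $\mathsf S_0$ has independent columns. Since $A$ is injective on those coordinates and zero on the others, $F_{v_\ell\to v_{\ell+1}}$ is injective. The argument for $F_{v_1\to v_0}$ is symmetric.
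\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}, ``only if'' direction]
Suppose that a path admits a jam. Choose a word system together with subsets $S^k_{u\to v}\subseteq S_{u\to v}$ of size $k_{uv}$, such that
\[
S^k_{u\to v}\subseteq\{\text{basis of }\R^{n_u}\}\otimes\bigotimes_wS^k_{w\to u}.
\]
At each arrow, \eqref{eq:adm} lets us choose $S^k_{u\to v}$ first, and $k_{uv}\le c_{u\to v}$ lets us extend it to $S_{u\to v}$.

Let $E_i=\Span\Sigma_i$. Let $E_i^k\subseteq E_i$ be the subspace defined in the same way from the sets $S^k$, so that $\dim E_i^k=K_i$. By (J4), a generic $s_{i-1}\times s_i$ matrix $G_i$ with entries in $E_i^k$ has independent rows and independent columns. Since $s_0<k_0$ and $s_\ell<k_\ell$, there are distinct words $p_1,\dots,p_{s_0},p$ in $S^k_{v_0\to v_1}$ and distinct words $q_1,\dots,q_{s_\ell},q$ in $S^k_{v_{\ell+1}\to v_\ell}$. Take $\theta$ from Lemma~\ref{lem:pad}, choose nonzero $z_i\in E_i^k$, and set
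\[
T^*=T(\theta)+\epsilon\,p\otimes z_1\otimes\dots\otimes z_\ell\otimes q .
\]
For small $\epsilon>0$, Lemma~\ref{lem:trap} shows that $\theta$ is a local minimum, and its loss is positive.

Across $e_i$, the target has rank at most $s_i+1\le k_i$. For a bond off the path, with inward orientation $u\to v$, the target lies in $(\Span S^k_{u\to v})\otimes\cH_{v\to u}$, so its rank is at most $k_{uv}$. The target thus satisfies the rank bounds. In particular it is realizable, and $\theta$ is spurious.
\end{proof}

\section{Counting Dimensions Along a Path}\label{app:count}

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
The stated condition says that $\alpha_i$, $\beta_i$ and $\alpha_i+\beta_i-\sigma_i$ are all at most $r_i$. In a jam, (J1) and (J3) give $a_i\ge\alpha_i$ and $b_i\ge\beta_i$, while (J4) gives $s_i\le\sigma_i$. The condition then follows from (J2).

Conversely, suppose the condition holds. At $i=0$ it gives $\sigma_0\ge\alpha_0\ge1$, because $\beta_0=r_0$. So all $k_j\ge2$ and all $\sigma_i\ge1$. Put $s_i=\sigma_i$, $a_i=\max\{\alpha_i,\sigma_i\}$ and $b_i=\max\{\beta_i,\sigma_i\}$. Condition (J4) holds by the definition of $\sigma_i$, and (J1) holds because $\sigma_i<r_i$. Condition (J3) follows from $K_i\le D_i$ and the inequality $\lceil x\rceil\le D\lceil x/D\rceil$ for integers $D\ge1$. Finally, (J2) holds because
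\[
a_i+b_i-s_i=\max\{\alpha_i+\beta_i-\sigma_i,\ \alpha_i,\ \beta_i,\ \sigma_i\}\le r_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $\kappa=\min\{k,d\}$. Every branch contains a leaf, so it has external dimension at least $d$.

\emph{No spurious minima above the threshold.} Lower the rank bounds so that \eqref{eq:adm} holds, and suppose that a path admits a jam. By symmetry, assume $m:=\dim\cH_L\le\dim\cH_R$. Then $s_0\le\min\{k,m\}-1$, and
\[
r=a_\ell\le s_0D_1\cdots D_\ell\le\bigl(\min\{k,m\}-1\bigr)\frac{N}{m^2}\le(\kappa-1)\frac N{d^2}.
\]
The last step uses that $(k-1)/m^2$ and $(m-1)/m^2$ are both nonincreasing for $m\ge2$.

\emph{Spurious minima up to the threshold.} Suppose $r\le(\kappa-1)N/d^2$. Since $r\ge\kappa$, we have $\kappa\ge2$ and $N>d^2$, so the tree has at least three nodes. The constant bounds $k_e=\kappa$ satisfy \eqref{eq:adm}. With equal bond dimensions, induction gives $c_{u\to v}=\min\{r,m_{u\to v}\}$. On a path between two leaves we therefore have $D_1\cdots D_\ell\ge\min\{r,N/d^2\}$, and so
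\[
(\kappa-1)D_1\cdots D_\ell\ge r .
\]
Pass to a shortest subpath satisfying this inequality. Since $r>\kappa-1$, it has $D_1\ge2$ and $D_\ell\ge2$. Here $\sigma_i=\kappa-1$ for all $i$, and $\alpha_0,\beta_\ell\le\kappa-1$. The condition of Proposition~\ref{prop:closed} thus holds at $i=0$ and $i=\ell$. At other indices, $\alpha_i,\beta_i\le\lceil r/2\rceil$, so $\alpha_i+\beta_i-1\le r$. The subpath admits a jam, and Theorem~\ref{thm:class} applies.

\emph{Convex losses.} Let $r>(d-1)N/d^2$, and let $\theta$ be a settled local minimum of $\Phi\circ T$. Mark $v\to u$ if $F_{v\to u}$ is injective and $F_{u\to v}$ is not surjective. In cases (ii) and (iii) of Lemma~\ref{lem:helly}, two marked arrows point into disjoint branches, of external dimensions $m\le m'$. The cut factor of the smaller branch has rank at most $m-1$. By \eqref{eq:cut}, the injective factor pointing into the other branch has rank
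\[
r\le(m-1)\frac{N}{mm'}\le(d-1)\frac N{d^2},
\]
a contradiction. So case (i) holds, and Lemma~\ref{lem:propagate} applied to the whole tree gives $\nabla\Phi(T(\theta))=0$. By convexity, $T(\theta)$ minimizes $\Phi$. Every local minimum shares its fiber with a settled one, so all are global.
\end{proof}

\section{The Parity Target}\label{app:parity}

Use the Hadamard basis $(1,\pm1)/\sqrt2$ on every binary mode. On any set of modes, let $\omega^+$ and $\omega^-$ be the words that use the same sign throughout. They are orthogonal whenever the set is nonempty. From $\mathbf 1[y=\bigoplus_i x_i]=\frac12(1+(-1)^{y+\sum_i x_i})$ we obtain
\[
T^*=\gamma(\omega^++\omega^-),\qquad\gamma=2^{(n-1)/2}.
\]
This target has edge ranks at most $2$, so it is realizable. Throughout this appendix, every leaf carries at least one mode and every $r_e\ge2$.

Call an arrow \emph{lossy} if $c_{u\to v}<m_{u\to v}$, and \emph{lossless} otherwise. An arrow fed by a lossy arrow is itself lossy.

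\subsection{A Jam for Parity}

Theorem~\ref{thm:class} was free to choose a target with a small missing component. For parity the missing component is fixed, so we make the middle of the path orthogonal to it.

\begin{lemma}\label{lem:parity}
Fix a path and an index $1\le j\le\ell$, and define $\alpha_i,\beta_i$ by \eqref{eq:abs}. Suppose that
\[
\beta_i\le r_i\ \ (i<j),\qquad \alpha_i\le r_i\ \ (i\ge j),\qquad
\max\{\beta_{j-1},\alpha_j\}\le\min\{D_j,\ h_j-1\}.
\]
Then the parity target has a spurious local minimum representing $\gamma\omega^+$.
\end{lemma}

\begin{proof}
We choose a word system in which every $S_{u\to v}$ contains $\omega^+$, and omits $\omega^-$ if the arrow is lossy. This can be done inductively. If $|\widehat S_{u\to v}|>c_{u\to v}$, we have room to discard $\omega^-$. If $|\widehat S_{u\to v}|=c_{u\to v}$ and the arrow is lossy, then some arrow feeding it is lossy, so $\omega^-\notin\widehat S_{u\to v}$.

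Put $E_i=\Span\Sigma_i$ for $i\ne j$, and $E_j=\Span(\Sigma_j\setminus\{\omega^-\})$. If $D_j<h_j$, then a side arrow at $v_j$ is lossy and $\omega^-\notin\Sigma_j$. In all cases, $\dim E_j=\min\{D_j,h_j-1\}$. The hypothesis forces $h_j\ge2$, so $\omega^+\in E_j$.

Take $s_i=1$. Take $(a_i,b_i)=(1,\beta_i)$ for $i<j$, and $(a_i,b_i)=(\alpha_i,1)$ for $i\ge j$. These satisfy (J1), (J2), and (J3) with $\dim E_i$ in place of $D_i$. Apply Lemma~\ref{lem:pad} with $G_1=\gamma\omega^+$, $G_i=\omega^+$ for $i>1$, and $p_1=\omega^+$, $q_1=\omega^+$. The resulting point represents $\gamma\omega^+$. Since $E_j\perp\omega^-$, every entry of $X$ is orthogonal to $\omega^-\in\Hmid$. Lemma~\ref{lem:trap} now applies with $p=\omega^-$, $z=\gamma\omega^-$, $q=\omega^-$ and $\tau=0$.
\end{proof}

\subsection{The Size Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Here $N=2^{n+1}$, so we must find a node with more than $N/(4d^2)$ entries. With at most two nodes, $N\le d^2$ and there is nothing to prove. Assume that there are at least three nodes, and that parity has no spurious local minimum.

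\emph{Step 1: every path satisfies $4r_0r_\ell>D_1\cdots D_\ell$.}
Suppose that a path violates this, and write $\Pi_i=D_1\cdots D_i$, with $\Pi_0=1$. Choose $i$ minimizing $r_i\Pi_i$, and $i'$ maximizing $\Pi_{i'}/r_{i'}$. Then
\[
4r_i\Pi_i\le4r_0\le\Pi_\ell/r_\ell\le\Pi_{i'}/r_{i'} .
\]
So $i<i'$, and the subpath from $e_i$ to $e_{i'}$ also violates the inequality. Replace the path by this subpath and relabel. By the choice of its ends, $r_0/\Pi_t\le r_t$ and $r_\ell\Pi_t/\Pi_\ell\le r_t$ for all $t$. That is, $\beta_t,\alpha_t\le r_t$.

Let $j$ be the least index with $\Pi_j\ge2r_0$. Then $j\ge1$ and $D_j\ge2$, and
\[
\frac{r_0}{\Pi_{j-1}}\le\frac{D_j}2,\qquad
\frac{r_\ell\Pi_j}{\Pi_\ell}<\frac{2r_0r_\ell D_j}{\Pi_\ell}\le\frac{D_j}2 .
\]
Hence $\beta_{j-1},\alpha_j\le\lceil D_j/2\rceil\le D_j-1\le h_j-1$. Lemma~\ref{lem:parity} gives a spurious local minimum, a contradiction.

\emph{Step 2: at most two lossy arrows enter any node.}
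Suppose that three lossy arrows enter $v$. For each of them, consider that arrow and all the arrows in its branch that point towards $v$. Call such an arrow \emph{tight} if its capacity equals its bond dimension. At least one is tight, since otherwise the recursion for the capacity would give $c=m$ throughout. Choose a tight one of least bond dimension, and call the three resulting dimensions $\lambda_1\le\lambda_2\le\lambda_3$.

On the route from the $t$-th chosen arrow to $v$, every capacity is at least $\lambda_t$. Indeed, each arrow on the route is either tight, or has capacity at least that of the preceding arrow. The bond dimensions on the route are therefore at least $\lambda_t$ as well.

Take the path whose end bonds are the first two chosen bonds, and write $v=v_j$. For $i<j$ we have $\beta_i\le\lambda_1\le r_i$, and for $i\ge j$ we have $\alpha_i\le\lambda_2\le r_i$. The third lossy arrow is a side arrow at $v_j$, so $\lambda_3\le D_j\le h_j-1$. Lemma~\ref{lem:parity} again gives a contradiction.

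\emph{Step 3: some path between two leaves has only lossless side arrows.}
Among the non-leaf nodes, choose a node $v$ entered by the largest number of lossy arrows. Walk away from $v$ along two different bonds, which include the bonds of those lossy arrows.

Suppose that a walk arrives from $w$ at a non-leaf node $u$. We claim that at most one lossy arrow other than $w\to u$ enters $u$. If two lossy arrows enter $v$, then every arrow pointing away from $v$ is lossy, including $w\to u$, and the claim follows from Step 2. Otherwise it follows from the choice of $v$. Continue into the branch of that lossy arrow if there is one, and into any new branch if there is not. Both walks end at leaves, and together they form the required path.

\emph{Step 4: counting entries.}
On this path, $D_i=h_i$ for all $i$, so $Q:=D_1\cdots D_\ell\ge N/d^2$. Capacities are at most bond dimensions, so $W_{v_i}$ has at least $r_{i-1}D_ir_i$ entries. If $\ell=1$, this is at least $Q$. If $\ell\ge2$, the product of the sizes of $W_{v_1}$ and $W_{v_\ell}$ is at least
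\[
(r_0r_\ell)\,(r_1r_{\ell-1})\,D_1D_\ell>\frac Q4\cdot\frac{D_2\cdots D_{\ell-1}}4\cdot D_1D_\ell=\frac{Q^2}{16}.
\]
Here we applied Step 1 to the path and to its subpath from $e_1$ to $e_{\ell-1}$. For $\ell=2$, the second inequality needed is just $r_1^2>\frac14$. So one of the two tensors has more than $Q/4\ge N/(4d^2)$ entries.
\end{proof}

\begin{remark}
The proof applies unchanged to $\gamma\omega^++\gamma'\omega^-$ for any nonzero $\gamma,\gamma'$. In particular, the spurious minimum can capture an arbitrarily small fraction of the squared norm of the target.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Number the bonds $1,\dots,n$, and put $g=\lceil n/2\rceil$. Give bond $g$ dimension $2$, and give bonds $g\pm t$ dimension $2^{t+1}+1$ for $t\ge1$. The node sizes grow geometrically away from the center, so their sum is $O(4^{n/2})=O(2^n)$.

Take $k_e=2$. All $D_i$ equal $2$. A path has at least two bonds, so either its left end lies to the left of bond $g$, or its right end lies to the right of it. By symmetry, suppose that it starts at bond $g-t$ with $t\ge1$. In a jam, (J1) and (J3) give $b_i\ge(2^{t+1}+1)/2^i>2$ for $0\le i\le\min\{t,\ell\}$. If $t\le\ell$, this contradicts $b_t\le r_t=2$. If $t>\ell$, it contradicts $b_\ell=s_\ell=1$. So there is no jam, and Theorem~\ref{thm:class} applies.
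\end{proof}

\subsection{The Exact Threshold on the Binary Tree}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
\emph{The case $r<2^{n-3}$.} Take the path formed by two sibling leaves and their parent, with $\ell=j=1$. Here $h_1=2^{n-3}$ and $D_1=\min\{r,h_1\}=r\le h_1-1$, while $\beta_0=\alpha_1=r$. Lemma~\ref{lem:parity} gives a spurious local minimum.

\emph{The case $r\ge2^{n-3}$.} We first show that every spurious local minimum represents $\gamma\omega^+$ or $\gamma\omega^-$. We then use one to produce another that represents neither.

Let $\theta$ be a spurious local minimum. We may assume that it is settled, without changing $T(\theta)$. Proposition~\ref{prop:nec}, with $k_e=2$, gives a path with injective outward factors and $a_0=b_\ell=s_0=s_\ell=1$. Let the unit vectors $u$ and $w$ span $\im A$ and $\im B$. Then $T(\theta)=u\otimes g\otimes w$ for some nonzero $g\in\Hmid$, and
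\[
U_{v_\ell\to v_{\ell+1}}\subseteq u\otimes\Hmid,\qquad U_{v_1\to v_0}\subseteq\Hmid\otimes w .
\]
Both left-hand sides have dimension $r$. Every branch has external dimension at least $4$, with equality only for a single leaf, so $\dim\Hmid\le2^{n-3}\le r$. Hence both inclusions are equalities, $v_0$ and $v_{\ell+1}$ are leaves, and $\dim\Hmid=2^{n-3}\ge2$.

Criticality at the two leaves now says that the residual is orthogonal to $u\otimes\Hmid\otimes\cH_R$ and to $\cH_L\otimes\Hmid\otimes w$. Using subscripts $L,M,R$ for the three groups of modes, this reads
\begin{align*}
g\otimes w&=\gamma\langle u,\omega^+_L\rangle\,\omega^+_M\otimes\omega^+_R+\gamma\langle u,\omega^-_L\rangle\,\omega^-_M\otimes\omega^-_R,\\
u\otimes g&=\gamma\langle w,\omega^+_R\rangle\,\omega^+_L\otimes\omega^+_M+\gamma\langle w,\omega^-_R\rangle\,\omega^-_L\otimes\omega^-_M.
\end{align*}
The left side of the first equation has rank one, so exactly one of its two coefficients is nonzero. Thus $w$ is $\pm\omega_R^+$ or $\pm\omega^-_R$. The second equation then gives $T(\theta)=\gamma\omega^+$ or $T(\theta)=\gamma\omega^-$.

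By symmetry, suppose that $T(\theta)=\gamma\omega^+$. The map $W_{v_{\ell+1}}\mapsto T$ is a linear bijection onto $\omega_L^+\otimes\Hmid\otimes\cH_R$. We can therefore vary $W_{v_{\ell+1}}$ continuously, and then rotate the external mode of $W_{v_0}$, to obtain a continuous curve $\theta_\phi$ with $\theta_0=\theta$ and
\[
T(\theta_\phi)=\gamma\,\bigl(\cos\phi\ \omega^+_L+\sin\phi\ \omega^-_L\bigr)\otimes
\bigl(\cos\phi\ \omega^+_M\otimes\omega^+_R+\sin\phi\ \omega^-_M\otimes\omega^-_R\bigr).
\]
Along this curve, $\|T(\theta_\phi)\|_F^2=\gamma^2$ and $\langle T(\theta_\phi),T^*\rangle=\gamma^2$, so the loss is constant. For small $\phi\ne0$, the point $\theta_\phi$ lies in an open set on which $\theta$ is a minimizer. It is therefore a spurious local minimum too. But it represents neither $\gamma\omega^+$ nor $\gamma\omega^-$, a contradiction.
\end{proof}

\end{document}
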